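\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\minimize}[1]{\underset{#1}{\text{minimize}}~}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Model selection via an exchange of infima]{Joint continuous and discrete model selection via an exchange of infima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a continuous model under a penalty on its discrete structure leads to an optimization problem on two linked lattices. Bunton and Tabuada gave conditions under which a relaxation of this problem to one lattice is both exact and submodular. They established the two properties separately, the second through a sublattice of the product lattice and Topkis's theorem on partial minimization. In this note, we obtain both from a single exchange of infima. The exchange shows that the relaxation is exact for every monotone penalty, and submodularity follows by choosing a penalty built from the value function itself. No product sublattice or preservation theorem is needed, and the theorem is recovered in full, on arbitrary lattices.
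\end{abstract}

\maketitle

\section{Introduction}
A learned model is often judged both by how well it fits the data and by a discrete feature, such as which of its parameters are nonzero. The two criteria can be combined in one problem:
\begin{align}
\minimize{\x\in\R^n_{\geq 0}} f(\x)+g(\supp(\x)), \label{eq:intro}
\end{align}
where $f$ measures misfit and $g$ prices the support $\supp(\x)=\{i:\x_i\neq 0\}$.

One way to attack \eqref{eq:intro} is to choose a set $S$ of permitted coordinates, pay $g(S)$ for it, and add the least misfit $H(S)$ achievable with those coordinates. El Halabi and Jegelka use this reformulation to derive approximation guarantees \cite[Section 4.1]{EHJ20}. Bunton and Tabuada \cite[Theorem 4.1]{BT22} proved that if $f$ is submodular and $g$ is monotone and submodular, then the reformulation is \emph{submodular} as well as \emph{exact}. Their theorem holds for any two lattices linked by a suitable map, and it is the subject of this note.

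The proof in \cite{BT22} has three parts. It shows that the feasible pairs of continuous and discrete choices form a sublattice of a product lattice. It then proves, for that sublattice, Topkis's theorem that partial minimization preserves submodularity \cite{Top78}, \cite[Theorem 2.7.6]{Top98}. Lastly, an independent argument establishes exactness. Preservation results of the same kind are standard for set functions; see \cite[Section 5]{Bac10} and \cite[Lemma 3.14]{Lov23}. Han and G\'omez \cite{HG22} give a related reduction for problems with indicator variables, which to our knowledge also rests on Topkis's theorem.

Our observation is that the third part can do the work of the first two. Exactness holds for \emph{every} monotone penalty, and the slack in the submodular inequality for $H$ is itself a relaxed objective with a monotone penalty. Undoing that relaxation leaves an inequality that can be read directly from the hypotheses. The exchange of infima behind exactness is classical \cite[Chapter 1]{RW98}, and in order-theoretic terms it expresses the universal property of a Kan extension \cite[Chapter X]{Mac98}. We claim only its use to derive the submodularity half of the theorem, which we have not seen elsewhere.

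Specifically, this note offers the following:
\begin{enumerate}[label=(\roman*)]
\item A self-contained proof of both halves of \cite[Theorem 4.1]{BT22} from one identity, without choosing minimizers beyond the two named in the statement;
\item As a by-product, a necessary and sufficient test for submodularity of $H$ that needs no structure on the misfit function or the linking map.
\end{enumerate}

\section{Submodular and Monotone Functions on Lattices}
A \emph{lattice} $(\X,\preceq)$ is a nonempty partially ordered set in which every two elements $\x,\x'$ have a least upper bound $\x\curlyvee\x'$, their \emph{join}, and a greatest lower bound $\x\curlywedge\x'$, their \emph{meet}. Both operations preserve the order in each argument. On $\R^n_{\geq 0}$ they are the coordinatewise maximum and minimum. On the set $2^{[n]}$ of subsets of $[n]=\{1,\dots,n\}$ they are union and intersection.

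We call $f:\X\to\R$ \emph{submodular} if:
\begin{align*}
f(\x)+f(\x')-f(\x\curlyvee\x')-f(\x\curlywedge\x')\geq 0\quad\text{for all }\x,\x'\in\X,
\end{align*}
and \emph{monotone} if $f(\x)\leq f(\x')$ whenever $\x\preceq\x'$. A sum of submodular functions is submodular.

\section{Problem Formulation}
We adopt the setting of \cite{BT22}. Let $(\X,\preceq)$ and $(\Y,\sqsubseteq)$ be lattices, and write $\sqcup$ and $\sqcap$ for the join and meet of $\Y$. Given $f:\X\to\R$, $g:\Y\to\R$ and $\eta:\X\to\Y$, the problem of interest is:
\begin{align}
\minimize{\x\in\X} f(\x)+g(\eta(\x)). \tag{P}\label{eq:P}
\end{align}

\begin{assumptions}
The data of \eqref{eq:P} satisfy:
\begin{enumerate}
\item Both $f$ and $g$ are submodular;
\item The penalty $g$ is monotone;
\item Every pair $\x,\x'\in\X$ has $\eta(\x\curlyvee\x')\sqsubseteq\eta(\x)\sqcup\eta(\x')$ and $\eta(\x\curlywedge\x')\sqsubseteq\eta(\x)\sqcap\eta(\x')$.
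\end{enumerate}
\end{assumptions}

Problem \eqref{eq:intro} is the case $\X=\R^n_{\geq 0}$, $\Y=2^{[n]}$, $\eta=\supp$, where both relations in Assumption 3 are equalities. In general, neither lattice needs to be finite, complete or distributive.

\section{Solving the Relaxed Problem}
This section states the theorem, proves it, and then recalls its algorithmic consequence.

\subsection{Exactness and Submodularity from One Identity}
Define the value function:
\begin{align}
H(\y)=\inf\{f(\x):\x\in\X,\ \eta(\x)\sqsubseteq\y\},\label{eq:H}
\end{align}
and the relaxed problem:
\begin{align}
\minimize{\y\in\Y} g(\y)+H(\y). \tag{P-R}\label{eq:PR}
\end{align}
As in \cite{BT22}, $H$ is taken to be real-valued throughout. That paper defines it by a minimum; we do not need the infimum to be attained.

\begin{theorem}[Theorem 4.1 in \cite{BT22}]\label{thm:main}
Suppose that Assumptions 1--3 hold.
\begin{enumerate}[label=(\alph*)]
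\item If $\y^*$ solves \eqref{eq:PR}, and $\x^*$ minimizes $f(\x)$ subject to $\eta(\x)\sqsubseteq\y^*$, then $\x^*$ solves \eqref{eq:P}.
\item The objective $g+H$ of \eqref{eq:PR} is submodular on $\Y$.
\end{enumerate}
\end{theorem}

Both parts come from the next identity, which uses none of the three assumptions. Its two sides may equal $-\infty$.

\begin{lemma}\label{lem:swap}
For every monotone $\varphi:\Y\to\R$:
\begin{align*}
\inf_{\y\in\Y}\big[H(\y)+\varphi(\y)\big]=\inf_{\x\in\X}\big[f(\x)+\varphi(\eta(\x))\big].
\end{align*}
\end{lemma}
\begin{proof}
Consider the infimum of $f(\x)+\varphi(\y)$ subject to $\eta(\x)\sqsubseteq\y$. Taking it first over $\x$ gives the left side. Taking it first over $\y$ gives the right side, since the best choice is $\y=\eta(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Monotonicity of $g$, followed by Lemma \ref{lem:swap} with $\varphi=g$, gives:
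\begin{align*}
f(\x^*)+g(\eta(\x^*))\leq H(\y^*)+g(\y^*)=\inf_{\x}\big[f(\x)+g(\eta(\x))\big].
\end{align*}

(b) Raising $\y$ enlarges the feasible set in \eqref{eq:H}, so $-H$ is monotone. Hence the penalty:
\begin{align*}
\varphi(\y,\y')=-H(\y\sqcup\y')-H(\y\sqcap\y')
\end{align*}
is monotone in each argument. Apply Lemma \ref{lem:swap} in $\y$ with $\y'$ fixed, and then in $\y'$ with $\x$ fixed:
\begin{align}
\inf_{\y,\y'}\big[H(\y)+H(\y')+\varphi(\y,\y')\big]
&=\inf_{\x,\x'}\big[f(\x)+f(\x')+\varphi(\eta(\x),\eta(\x'))\big]\label{eq:transfer}\\
&\geq\inf_{\x,\x'}\big[f(\x)+f(\x')-f(\x\curlyvee\x')-f(\x\curlywedge\x')\big].\label{eq:feasible}
\end{align}
The inequality holds because Assumption 3 says precisely that $\x\curlyvee\x'$ is feasible for $H(\eta(\x)\sqcup\eta(\x'))$ and that $\x\curlywedge\x'$ is feasible for $H(\eta(\x)\sqcap\eta(\x'))$. The last infimum is nonnegative since $f$ is submodular. Thus $H$ is submodular, and so is its sum with the submodular function $g$.
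\end{proof}

\begin{remark}[Comparison with the earlier proof]
Lemma \ref{lem:swap} and part (a) correspond to the exactness lemma \cite[Lemma 4.4]{BT22}. That lemma starts from an optimal point of \eqref{eq:P}, whose existence is here a conclusion. The sublattice lemma \cite[Lemma 4.2]{BT22} and the preservation theorem \cite[Theorem 4.3]{BT22} are replaced by a second use of Lemma \ref{lem:swap}. We never select points of $\X$ realizing $H(\y)$ and $H(\y')$, and the only feasibility check in part (b) is Assumption 3 as stated.

The earlier argument is also elementary, and can be written much more briefly than it is in \cite{BT22}. The saving is therefore chiefly in structure, with one mechanism in place of two. The proofs share the fact that join and meet preserve order, and one use of the submodular inequality for $f$. No proof can omit the latter: if $\X=\Y$, $\eta$ is the identity, $g=0$ and $-f$ is monotone, then $g+H=f$.
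\end{remark}

\subsection{Solving (P) in Polynomial Time}
By Theorem \ref{thm:main}, any algorithm for submodular minimization on $\Y$, followed by one inner minimization, solves \eqref{eq:P}. This is how \cite[Corollary 4.5]{BT22} is obtained, and that deduction is unchanged. We record the case relevant to \eqref{eq:intro}.

\begin{corollary}[\cite{BT22}]
Let $\Y=2^{[n]}$ and let Assumptions 1--3 hold. Suppose an oracle, given $S\subseteq[n]$, returns $g(S)$, $H(S)$ and a point attaining $H(S)$. Then \eqref{eq:P} can be solved with a number of oracle calls and arithmetic operations polynomial in $n$.
\end{corollary}
\begin{proof}
A minimizer of a submodular function on $2^{[n]}$ can be found with polynomially many evaluations and arithmetic operations \cite{Sch00}. By Theorem \ref{thm:main}(b), this yields a minimizer $S^*$ of $g+H$. By Theorem \ref{thm:main}(a), the point returned by the oracle at $S^*$ solves \eqref{eq:P}.
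\end{proof}

\section{Relaxing the Assumptions}
Step \eqref{eq:transfer} is an equality and uses none of Assumptions 1--3, so it remains informative when they fail. For a real function $h$ on a lattice with join $\vee$ and meet $\wedge$, measure the failure of submodularity by:
\begin{align*}
\delta(h)=\sup_{a,b}\big[h(a\vee b)+h(a\wedge b)-h(a)-h(b)\big]\in[0,\infty].
\end{align*}
Then $h$ is submodular exactly when $\delta(h)=0$.

\begin{corollary}
Let $f$ and $\eta$ be any maps for which $H$ is real-valued.
\begin{enumerate}[label=(\alph*)]
\item The supremum defining $\delta(H)$ is unchanged when restricted to pairs in the image $\eta(\X)$. In particular, $H$ is submodular on $\Y$ if and only if it satisfies the submodular inequality at those pairs.
\item If Assumption 3 holds, then $\delta(H)\leq\delta(f)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The left side of \eqref{eq:transfer} is $-\delta(H)$. Using $f(\x)\geq H(\eta(\x))$ on its right side gives:
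\begin{align*}
-\delta(H)\geq\inf_{\y,\y'\in\eta(\X)}\big[H(\y)+H(\y')+\varphi(\y,\y')\big]\geq-\delta(H),
\end{align*}
which proves (a). Inequality \eqref{eq:feasible} needs only Assumption 3, and its right side is $-\delta(f)$, which proves (b).
\end{proof}

\section{Conclusions}
We proved the main theorem of Bunton and Tabuada from the fact that their relaxation preserves the optimal value under every monotone penalty. The given penalty $g$ yields the recovery of minimizers, and the penalty $-H(\y\sqcup\y')-H(\y\sqcap\y')$ yields submodularity. The same calculation shows that submodularity of the value function can be tested on the image of $\eta$ alone, and that under Assumption 3 the relaxation never enlarges an additive violation of submodularity.

\end{document}
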